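# The oracle complexity of convergent Lagrange multipliers in nonconvex and nonsmooth structured optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from the proximal-perturbed Lagrangian method of Li, Liu, Shao, Wu and Xu, we study the minimization of a convex nonsmooth function plus a smooth nonconvex function of $m$ variables, under linear and closed convex set constraints. Methods of this family are designed to have convergent multipliers without a Kurdyka–Łojasiewicz assumption. We determine the cost of this property when the convex data are known and the smooth function is accessed through its values and derivatives. For $m\ge2$ and a Lipschitz gradient, the best stationarity rate that a deterministic or randomized method can guarantee together with convergent multipliers is exactly $k^{-1/m}$ after $k$ calls, which is the rate of grid search. For $C^s$ functions, $s\ge2$, it is $k^{-(s-1)/m}$. The lower bound holds on instances that satisfy Slater's condition and have only one stationary primal point. These instances have one more linear equation than the model of Li et al., and their convex term is specially constructed. With a fixed, explicit, piecewise quadratic convex term, we obtain the lower bound $k^{-1/(m-1)}$ for Lipschitz gradients and $m\ge3$.

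**Key words:** Nonconvex and nonsmooth structured optimization, Proximal-perturbed Lagrangian function, Convergence of multipliers, Oracle complexity

**Mathematics Subject Classification (2020):** 65K05; 90C26; 90C60

## 1 Introduction

This paper concerns the structured problem

$$\min\ \theta_1(p)+\theta_2(q)\quad\text{s.t. } Ap+Bq=b,\quad p\in\mathcal P, \tag{1}$$

where $\theta_1:\mathbb R^n\to\mathbb R$ is convex, $\theta_2:\mathbb R^m\to\mathbb R$ is continuously differentiable, $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$, and $\mathcal P$ is nonempty, closed and convex. Two kinds of guarantees are familiar for Lagrangian methods on such problems. Under polyhedrality or Slater-type conditions, approximate stationary points can be found at polynomial rates whose exponents do not depend on the dimension [1, 2]. Under range conditions and the Kurdyka–Łojasiewicz (KL) property, the whole primal-dual sequence converges [3, 4].

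The proximal-perturbed Lagrangian function (PPLF) of Kim [5, 6] aims to control the multipliers without such assumptions. Li et al. [7] used it to design a proximal alternating direction method for (1) with $B=I$. These methods maintain an auxiliary multiplier with $\|\nu_{k+1}-\nu_k\|\le\delta_k/2$, where $\{\delta_k\}$ is a prescribed summable sequence. Thus $\{\nu_k\}$ converges by construction. The analyses then assert that $\lambda_k-\nu_k\to0$, which would make the multipliers $\lambda_k$ converge without any KL assumption. For general linear constraints, [6] also asserts the stationarity rate $O(k^{-1/2})$.

These assertions fail as stated. For $\min\{(p^2+q^2)/2\mid p+q=b\}$, the only multiplier is $-b/2$, and $\nu_k$ cannot approach it if $|b+2\nu_0|>\sum_k\delta_k$. The inequality $\|z_{k+1}\|\le\gamma\|z_{k+1}-z_k\|$ used in [7, Lemma 3.3] is not valid in general. The underlying question remains: can some other choice of steps, penalties or safeguards deliver convergent multipliers at the usual rate?

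Earlier negative results do not answer it. Oracle lower bounds for stationarity [8, 9, 10, 11, 12] concern the computation of one approximate stationary point. Examples of nonconvergence [13, 14] concern particular methods and their primal iterates. We know of no published lower bound for the convergence of multipliers.

We answer the question for all methods that access $\theta_2$ through values and derivatives, even if they perform arbitrary computations with the other data. For $m\ge2$ and $\theta_2\in C^s$, $s\ge2$, a method can guarantee convergent multipliers and residuals $O(\varepsilon_k)$ on all instances having a stationary point if and only if

$$\liminf_{k\to\infty}\ k^{(s-1)/m}\varepsilon_k>0 .$$

The criterion for Lipschitz gradients is the same as for $s=2$. In that case, the rate $O(k^{-1/2})$ is compatible with convergent multipliers exactly when $m\le2$.

The obstruction lies entirely in the dual variables. On our hard instances, the proximal gradient method has convergent primal iterates, bounded multipliers and best residual $O(k^{-1/2})$. The instances consist of the model of [7] and one further scalar equation, and it is the multiplier of this equation that cannot be made to converge. If the equation is absorbed into $\mathcal P$, this multiplier becomes the normal vector in the stationarity condition of [7]. We make no lower-bound claim for the multiplier of $Ap+q=b$ alone.

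## 2 Preliminaries

We write $t_\pm:=\max\{\pm t,0\}$ and denote open balls by $\mathbb B(x,t)$. The norm $\|\cdot\|_{C^s}$ is the sum of the supremum norms of the derivatives of orders $0,\dots,s$, where $s$ is an integer. Fix a $C^\infty$ function $\zeta$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $\zeta'>0$ on $(0,1)$. Put $\chi(u):=\zeta(2-\|u\|)$. The germ of a function at a point is its restriction to arbitrarily small neighborhoods of that point.

**Definition 2.1** Let $\operatorname{prox}$ be the proximal map of the sum of $\theta_1$ and the indicator function of $\mathcal P$. The residual of $\Lambda=(p,q,\lambda)$ is

$$\mathcal R(\Lambda):=\|p-\operatorname{prox}(p-A^\top\lambda)\|+\|\nabla\theta_2(q)+B^\top\lambda\|+\|Ap+Bq-b\|. \tag{2}$$

We call $\Lambda$ stationary if $\mathcal R(\Lambda)=0$.

The first term in (2) is at most $\operatorname{dist}(0,\partial\theta_1(p)+A^\top\lambda+N_{\mathcal P}(p))$, and the two vanish together. Our lower bounds therefore also apply to the residual defined with this distance. So does our upper bound, in which the first term is zero.

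**Definition 2.2** A *method* knows $\theta_1,\mathcal P,A,B,b$. At step $k$ it chooses a point of $\mathbb R^m$, receives the value and all existing derivatives of $\theta_2$ there, and reports $\Lambda_k=(p_k,q_k,\lambda_k)$. Its choices are measurable functions of the answers received and a random seed. A run *succeeds at rate* $\{\varepsilon_k\}\subset(0,\infty)$ if $\{\lambda_k\}$ converges and $\mathcal R(\Lambda_k)=O(\varepsilon_k)$. The implied constant may depend on the instance and the seed.

This model includes the PPLF methods of [6, 7]. It does not include exact minimization of subproblems containing $\theta_2$. Polynomial guarantees for $\min_{i\le k}\mathcal R(\Lambda_i)$ are covered: one extra call per step lets a method report its earliest best iterate, and this preserves convergence of the multipliers.

The next lemma lets us move a minimizer to one of $N$ sites without revealing which one. Hiding a minimizer at the end of a random path goes back to Aldous [15]; see also [9]. The diffeomorphisms are those of the classical homogeneity lemma [16].

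**Lemma 2.1** Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a connected open set containing $0$, and let $D_1,\dots,D_N$ be disjoint compact sets. For each $i$, let $U_i\supset\Omega$ be connected and open, and let $0\ne z_i\in U_i\cap D_i$. For every $K\ge1$ there is a random pair $(I,\Phi)$, taking finitely many values, with the following properties.

(i) $\Phi$ is a $C^\infty$ diffeomorphism of $\mathbb R^d$, equal to the identity outside a compact subset of $U_I$, and $\Phi(u)=u-z_I$ near $z_I$.

(ii) Suppose a deterministic procedure chooses $K$ points successively and is told the germ of $\Phi$ at each chosen point outside $D_I$. Then it chooses a point of $D_I$ with probability at most $3K/N$.

**Proof** Put $J:=2KN$. Choose disjoint vertex sets $V_0=\{0\}$, $V_1,\dots,V_K\subset\Omega$ with $J$ points each, and $V_{K+1}=\{z_1,\dots,z_N\}$. Join every vertex of $V_{t-1}$ to every vertex of $V_t$ by a polygonal path. The path lies in $\Omega$ if $t\le K$, and in $U_i$ if it ends at $z_i$.

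We can arrange that no path contains a vertex other than its ends, and that no three paths meet outside the vertices. Indeed, deleting finitely many points does not disconnect a connected open subset of $\mathbb R^d$. So we choose the paths successively, avoiding the other vertices and all earlier crossings, and perturb the corners so that each new path meets the earlier ones in finitely many points.

Thicken the paths to compact neighborhoods within the same open sets, so slightly that every subfamily with empty intersection keeps an empty intersection. Then the paths whose neighborhoods contain a given point either number at most two or share an end.

For each path, choose a diffeomorphism supported in its neighborhood that carries the later end to the earlier end and is a translation near the later end. It is obtained by composing time-one flows of smooth vector fields, each constant near one segment.

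Draw $a_t\in V_t$ uniformly and independently, and define $I$ by $a_{K+1}=z_I$. Let $\Gamma_t$ and $\Phi_t$ be the neighborhood and diffeomorphism of the path from $a_{t-1}$ to $a_t$. Then $\Phi:=\Phi_1\circ\cdots\circ\Phi_{K+1}$ satisfies (i). For each fixed $u$,

$$\Pr(u\in\Gamma_t)\le\frac1J\quad(2\le t\le K),\qquad \Pr(u\in\Gamma_{K+1})\le\frac1N,\qquad \Pr(u\in D_I)\le\frac1N .$$

Consider a modified run in which the $k$th point $\tilde u_k$ is answered with the germ of $\Phi_1\circ\cdots\circ\Phi_k$. If the answers become inconsistent, let the procedure choose $0$. The point $\tilde u_k$ depends only on $a_1,\dots,a_{k-1}$, so it is independent of $I,\Gamma_{k+1},\dots,\Gamma_{K+1}$. Hence

$$\Pr\Big(\tilde u_k\in D_I\cup\bigcup_{t>k}\Gamma_t\Big)\le\frac2N+\frac KJ\le\frac3N .$$

If none of these $K$ events occurs, then $\Phi=\Phi_1\circ\cdots\circ\Phi_k$ near $\tilde u_k$ for every $k$. The true run then coincides with the modified run and avoids $D_I$. ∎

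## 3 A Convergent Algorithm and Its Theoretical Analysis

The upper bound comes from tabulating $\nabla\theta_2$. The algorithm is a benchmark for Section 4 and is not intended for practical use.

Let $\mathcal M$ be the closed set on which the first and third terms of (2) vanish. This set is known to the method. Fix $s\ge2$. On each cell of the grid $2^{-j}\mathbb Z^m$, interpolate $\nabla\theta_2$ by polynomials of degree $s-1$ in each variable, using equally spaced nodes that include the endpoints. This defines a continuous map $G_j$.

If $\theta_2$ has locally Lipschitz derivatives of order $s-1$, then for every bounded set $X$ there is $C_X$ such that

$$\|G_j(q)-\nabla\theta_2(q)\|\le C_X2^{-j(s-1)},\qquad q\in X,\ j\ge1. \tag{3}$$

Indeed, interpolation reproduces the Taylor polynomials of $\nabla\theta_2$ of degree $s-2$, and its norm on a cell does not depend on $j$.

To select a point from a compact set we use a space-filling curve, a standard device in global optimization [17]. For each integer $T\ge1$, fix a continuous surjection $\sigma_T:[0,1]\to[-T,T]^{n+m+l}$.

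**Algorithm 1** Grid search with a convergent selection.

**Initialize:** $T=1$.

1. Set $j=1$ and $\mathcal W=\mathcal M\cap[-T,T]^{n+m+l}$.
2. Compute $G_j$ on $[-T,T]^m$. Delete from $\mathcal W$ all points with $\|G_j(q)+B^\top\lambda\|>T2^{-j(s-1)}$.
3. If $\mathcal W=\emptyset$, increase $T$ by one and go to Step 1.
4. Set $t_j=\min\{t\mid\sigma_T(t)\in\mathcal W\}$ and report $\sigma_T(t_j)$ until this step is next reached. Increase $j$ by one and go to Step 2.

**Theorem 3.1** Let $s\ge2$. Suppose that $\theta_2$ has locally Lipschitz derivatives of order $s-1$ and that (1) has a stationary point. Then the reports $\Lambda_k$ of Algorithm 1 converge to a stationary point, and $\mathcal R(\Lambda_k)=O(k^{-(s-1)/m})$.

**Proof** By (3), a fixed stationary point is never deleted once $T$ is large enough. Thus $T$ is eventually constant. From then on, the sets $\mathcal W$ are nonempty, compact and nested. Hence $\{t_j\}$ is nondecreasing, and the reports converge.

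By (3) and Step 2, the report of round $j$ has residual $O(2^{-j(s-1)})$. It is replaced after a total of $O(2^{jm})$ calls. This proves the rate, and the limit is stationary because $\mathcal R$ is continuous. ∎

## 4 The Hard Instances and Their Theoretical Analysis

Let $f,\psi:\mathbb R^m\to\mathbb R$ have Lipschitz gradients, with constant at most $2$ for $\nabla\psi$. Write $p=(u,v)\in\mathbb R^m\times\mathbb R$, take $\mathcal P=\mathbb R^{m+1}$, and consider

$$\min\ \underbrace{2\|u\|^2+v^2+(\psi(u)-v)_+}_{\theta_1(p)}+\underbrace{f(q)-2\|q\|^2}_{\theta_2(q)}\quad\text{s.t. } u-q=0,\quad v=0. \tag{4}$$

The function $\theta_1$ is strongly convex, being the maximum of two strongly convex functions. Since $A=I$ and $\theta_1$ is finite everywhere, the constraint matrix has full row rank and Slater's condition holds.

We call (4) *regular* if, in addition, $\theta_2$ is coercive and the stationary set is the product of one primal point and a compact segment of multipliers.

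Write $\lambda=(\lambda',\mu)$, where $\mu$ belongs to the equation $v=0$, and let $[\mu]$ be the projection of $\mu$ onto $[0,1]$. For $\mu\in[0,1]$, define the reduced residual

$$E_{f,\psi}(u,\mu):=\|\nabla f(u)+\mu\nabla\psi(u)\|+(1-\mu)\psi(u)_++\mu\,\psi(u)_- .$$

**Lemma 4.1** (i) The stationary points of (4) are exactly the points with $p=(q,0)$, $\lambda'=\nabla\theta_2(q)$, $\mu\in[0,1]$ and $E_{f,\psi}(q,\mu)=0$.

(ii) For every $M$ there is $C$ such that $E_{f,\psi}(q,[\mu])\le C\mathcal R(\Lambda)$ whenever $\|\lambda\|\le M$ and $\mathcal R(\Lambda)\le1$.

**Proof** The point $(\bar u,\bar v)=\operatorname{prox}(p-\lambda)$ is characterized by the existence of $\bar\mu\in[0,1]$ with

$$4\bar u+\bar\mu\nabla\psi(\bar u)+\lambda'=u-\bar u,\qquad 2\bar v-\bar\mu+\mu=v-\bar v,\qquad (\psi(\bar u)-\bar v)_+=\bar\mu(\psi(\bar u)-\bar v).$$

Since $t_+-\mu t=(1-\mu)t_++\mu t_-$, this gives (i).

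For (ii), put $R:=\mathcal R(\Lambda)$. Then $\|\bar u-q\|\le2R$, $|\bar v|\le2R$ and $|\bar\mu-[\mu]|\le5R$. Strong convexity of $\theta_1$ confines $(\bar u,\bar v)$ to a bounded set depending on $M$. Combining the first equation with $\|\nabla f(q)-4q-\lambda'\|\le R$ gives $\nabla f(q)+[\mu]\nabla\psi(q)=O(R)$. The third equation gives $\psi(q)_+-[\mu]\psi(q)=O(R)$. ∎

Both constructions below exclude large and small values of $\mu$ alternately. Put $M_j:=[1/3,1]$ for odd $j$ and $M_j:=[0,2/3]$ for even $j$.

**Lemma 4.2** Let $\psi$ be fixed and $f$ random. Suppose there are integers $k_j\to\infty$ with $\varepsilon_{k_j}\to0$, and random closed sets $Z_j\subset\mathbb R^m$, such that:

(a) every method satisfies $\Pr(q_{k_j}\in Z_j)\le2^{-j}$;

(b) $E_{f,\psi}(u,\mu)\ge j\varepsilon_{k_j}$ for all $u\notin Z_j$ and $\mu\in M_j$.

Then for every method there is a realization of $f$ on which it succeeds at rate $\{\varepsilon_k\}$ with probability zero.

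**Proof** By the Borel–Cantelli lemma, almost surely $q_{k_j}\notin Z_j$ for all large $j$. Suppose such a run succeeds. Since $[\mu_k]$ converges, it eventually stays in $[1/3,1]$ or eventually stays in $[0,2/3]$. For large $j$ of the corresponding parity, Lemma 4.1 yields

$$j\varepsilon_{k_j}\le C\mathcal R(\Lambda_{k_j})=O(\varepsilon_{k_j}),$$

a contradiction. Success therefore has probability zero over $f$ and the seed, and Fubini's theorem completes the proof. ∎

We construct $f$ in stages, each using fresh randomness with finitely many outcomes. The numerical parameters of a stage are chosen to work for all outcomes, so they are deterministic.

Our first lower bound uses the explicit convex function

$$\theta_1(u,v)=2\|u\|^2+v^2+(u_1|u_1|-v)_+ .$$

**Theorem 4.1** Let $m\ge3$ and $\psi(u)=u_1|u_1|$. Suppose that $\liminf_k k^{1/(m-1)}\varepsilon_k=0$. For every method there is $f$ with Lipschitz gradient such that (4) is regular and the method succeeds at rate $\{\varepsilon_k\}$ with probability zero.

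**Proof** Write $u=(y,z)\in\mathbb R\times\mathbb R^{m-1}$ and $f=F-y_+^2$. Then

$$E_{f,\psi}(u,\mu)=\big\|\nabla F(u)+2\big(\mu y_--(1-\mu)y_+\big)e_1\big\|+(1-\mu)y_+^2+\mu y_-^2. \tag{5}$$

If (5) vanishes, then $\nabla F(u)=0$. When $y=0$, the converse holds for every $\mu$. Put $V(t):=t_+^2+t_-^2/3$. Checking the ranges $y\ge0$, $-\rho\le y\le0$ and $y\le-\rho$ gives

$$V'(y+\rho)+2\big(\mu y_--(1-\mu)y_+\big)\ge\frac{2\rho}3\qquad(\rho>0,\ \mu\in[1/3,1]). \tag{6}$$

We construct $F_j(y,z)=\varphi_j(z)+W_j(y,z)$ and points $x_j$ with two properties.

(P1) The function $\varphi_j$ is $C^\infty$, and its only critical point is $x_j$. Near $x_j$, it equals a constant plus $c_j\|z-x_j\|^4$, where $0<c_j\le1$.

(P2) The function $W_j\ge0$ is $C^1$. For each $z$, $W_j(\cdot,z)$ has exactly one critical point and vanishes there. Near $(0,x_j)$, $W_j=c^+y_+^2+c^-y_-^2$ with constants $c^\pm\in[1/3,4]$.

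Since $W_j\ge0$, its full gradient vanishes wherever $\partial_yW_j$ does. Start with $W_1=4y^2$, $x_1=0$, and a radial $\varphi_1$ equal to $\|z\|^4$ near $0$ and to $3\|z\|^2$ for $\|z\|\ge1$. Let $D^0$ be the closed unit ball of $\mathbb R^{m-1}$.

We describe stage $j$ for odd $j$, translating $x_j$ to $0$. For even $j$, use the reflection $(y,\mu)\mapsto(-y,1-\mu)$, which preserves the form of (5).

*Step 1: preparation.* Put $T:=12\|\zeta'\|_\infty$. Choose $w>0$ so small that $w_0:=6e^Tw\le2^{-j}$, that $\overline{\mathbb B}(0,w_0)\subset D^{j-1}$, and that the local formulas in (P1) and (P2) hold within distance $w_0$. Define

$$\xi(u):=\zeta\Big(\frac1T\log\frac{\|u\|}{6w}\Big),\qquad \overline W:=\xi W_j+(1-\xi)V(y),$$

with $\xi(0):=0$. Thus $\overline W=V(y)$ on $\mathbb B(0,6w)$, and $\overline W=W_j$ outside $\mathbb B(0,w_0)$.

On each side of $y=0$ in $\mathbb B(0,w_0)$, we have $\overline W=c(u)y^2$ with $c\ge1/3$ and $|y\,\partial_yc|\le1/3$. Hence $\partial_y\overline W$ has the sign of $y$ there, and (P2) persists. Moreover, $\nabla\overline W$ is Lipschitz on this ball with an absolute constant, because $\|u\|\|\nabla\xi\|$ and $\|u\|^2\|\nabla^2\xi\|$ are bounded by absolute constants.

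For $0\le\eta\le c_j$, define $\varphi^\eta$ by replacing the term $c_j\|z\|^4$ of $\varphi_j$ on $\mathbb B(0,2w)$ with

$$\|z\|^4\big[\eta+(c_j-\eta)\zeta(\|z\|/w-1)\big].$$

This changes $\varphi_j$ by $O(w^2)$ in $C^2$. For $\eta>0$, the only critical point of $\varphi^\eta$ is $0$. All critical points of $\varphi^0+\overline W$ lie in $\overline{\mathbb B}(0,w)$. The residual (5) of this function tends to infinity with $\|u\|$, uniformly in $\mu$. It is therefore at least some $\gamma>0$ for $\|u\|\ge3w$.

*Step 2: a shift with one hidden exception.* Put $\kappa:=2\|\nabla\chi\|_\infty$. For large $k$, set $\rho:=c'k^{-1/(m-1)}$. Here $c'>0$, independent of $k$, is so small that $\mathbb B(0,w)\setminus\{0\}\subset\mathbb R^{m-1}$ contains $N\ge3\cdot2^j(k+1)$ disjoint balls $D_i=\overline{\mathbb B}(z_i,2\kappa\rho)$.

Apply Lemma 2.1 with $K=k+1$ and $\Omega=U_i=\mathbb B(0,w)$. Set

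$$\beta(u):=\chi\Big(\frac u{3w}\Big)-\chi\Big(\frac{u-(0,z_I)}{\kappa\rho}\Big),\qquad W_{j+1}(y,z):=\overline W(y+\rho\beta(u),z),\qquad \varphi_{j+1}:=\varphi^\eta\circ\Phi,$$

where $\eta>0$. Put $x_{j+1}:=z_I$ and $D^j:=D_I$.

For large $k$ we have $\rho\le w$ and $\rho\|\nabla\beta\|\le1/2$. The shift is then a diffeomorphism on each line of constant $z$, and it is the identity outside $\mathbb B(0,6w)$ and near $(0,z_I)$. Thus (P1) and (P2) hold at stage $j+1$.

On $\mathbb B(0,6w)$ we have $W_{j+1}=V(y+\rho\beta)$. Its gradient has an absolute Lipschitz constant there, since $(|y|+\rho)\rho\|\nabla^2\beta\|$ is bounded by an absolute constant.

*Step 3: the residual.* If $\|u\|<3w$ and $z\notin D_I$, then $\beta=1$ near $u$, so (6) applies. If $\|u\|\ge3w$, then $\nabla W_{j+1}-\nabla\overline W=O(\rho)$. Also, for fixed $k$, $\varphi_{j+1}\to\varphi^0$ in $C^2$ as $\eta\to0$. For large $k$ and then small $\eta$, the residual (5) of $F_{j+1}$ is therefore at least $2\rho/3$ whenever $z\notin D^j$ and $\mu\in M_j$.

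By hypothesis, we can choose such a $k=k_j\ge j$ with $2\rho/3\ge j\varepsilon_{k_j}$. In particular, $\varepsilon_{k_j}\le1/j$. We also take $\eta$ so small that $\|\varphi_{j+1}-\varphi^0\|_{C^2}\le2^{-j}$.

*Step 4: the limit.* The changes of $\varphi_j$ are summable in $C^2$. The gradients $\nabla W_j$ are uniformly Lipschitz, and the changes of $W_j$ are supported in balls with summable radii. Hence $F_j$ converges in $C^1$ to a function $F$ with Lipschitz gradient. Since $F-4y^2-3\|z\|^2$ is bounded, both $F$ and $\theta_2$ are coercive.

Outside $Z_j:=\mathbb R\times D^j$ we have $F=F_{j+1}$, which proves (b) of Lemma 4.2. For (a), condition on the seed and the earlier stages. At a point $(y,z)\notin Z_j$, the germ of $F$ is determined by the germ of $\Phi$ at $z$. Apply Lemma 2.1(ii) to the $k_j$ queries followed by the report $q_{k_j}$.

Finally, the nested balls $D^j$ shrink to a point $z^*$, and every critical point of $F$ has $z=z^*$. For each $j$, the critical point of $W_j(\cdot,z^*)$ is $y=0$. Near a point with $y\ne0$, the sequence $W_j$ is eventually constant. Thus the minimizer of $F$ is $(0,z^*)$, and it is the only critical point. By (5), every $\mu\in[0,1]$ is a multiplier there. So (4) is regular, and Lemma 4.2 applies. ∎

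The sites in this proof lie on a hyperplane, which explains the exponent $m-1$. To reach $m$, we need a function whose zero set passes through order $\rho^{-m}$ sites of radius $\rho$ while its gradient stays away from zero. The subdivision below resembles Alberti's construction of small functions with prescribed gradients on most of a domain [18]. Here the gradient must also be bounded below in the gaps.

**Lemma 4.3** Let $m,s\ge2$ and $Q=[-t_0,t_0]^m$ with $0<t_0\le1$. There are $c,C>0$ such that, for every small $\rho>0$, some $g\in C^\infty(\mathbb R^m)$ satisfies:

(i) $g(u)=u_1$ outside $Q$, while $|g|\le t_0$ and $\|\nabla g\|\ge1/8$ on $Q$;

(ii) the derivatives of $g$ of orders $1,\dots,s$ are bounded by $C\rho^{1-s}$;

(iii) $Q$ contains $N\ge c\rho^{-m}$ disjoint balls $D_i=\overline{\mathbb B}(z_i,10\rho)$, on each of which $g(u)=\langle e,u-z_i\rangle$ for a coordinate unit vector $e$.

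**Proof** Call a cube with center $x$ *linear* if $g(u)=\langle e,u-x\rangle$ on it for a coordinate unit vector $e$. We first describe how to refine a linear cube.

After translating and permuting coordinates, the cube is $[-t,t]^m$ and $g=u_1$. Let $0<\ell\le t/16$. Cut the cube into four equal slabs perpendicular to $e_2$. In one slab, let $y\in[-t/4,t/4]$ be the coordinate $u_2$ measured from its midplane, and put

$$\beta:=\zeta\Big(\frac{|y|-t/4}{\ell}+2\Big),\qquad X:=\zeta\Big(\frac{t/4-|y|}{\ell}\Big)\prod_{i\ne2}\zeta\Big(\frac{t-|u_i|}{\ell}\Big),$$

$$G:=(1-\beta)y+\beta\Big(\frac{u_1}4+\frac t2\operatorname{sign}y\Big),\qquad \tilde g:=(1-X)u_1+XG .$$

The function $\tilde g$ is smooth and agrees with $u_1$ to infinite order on the boundary of the slab. We have $|G|\le3t/4$ and $|\tilde g|\le t$. The derivatives of $\tilde g$ of order $a\le s$ are $O(t\ell^{-a})$.

Where $\partial_1X\ne0$, we have $|u_1|\ge t-\ell\ge|G|$, and $\partial_1X$ has the sign of $-u_1$. Therefore

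$$\partial_1\tilde g=(1-X)+\frac{X\beta}4+(G-u_1)\partial_1X\ge(1-X)+\frac{X\beta}4 .$$

This is at least $1/8$ if $\beta\ge1/2$ or $X\le1/2$. Otherwise $|y|<t/4-\ell$, so $\partial_2X=0$, and

$$\partial_2\tilde g=X\Big[(1-\beta)+|\beta'|\Big(\frac t2-|y|+\frac{u_1}4\operatorname{sign}y\Big)\Big]\ge\frac14 .$$

Now divide the original cube into $4^m$ equal cubes. The concentric cubes of half-side $t/4-2\ell$ are linear for $\tilde g$, because $X=1$ and $\beta=0$ on them.

Starting with $Q$, repeat this refinement in every cube produced, using

$$\ell_i:=(\rho^{s-1}4^{-i})^{1/s},\qquad t_{i+1}:=t_i/4-2\ell_i .$$

Stop at the largest $i^*$ with $4^{i^*}\rho\le(t_0/32)^2$. Since $4^i\ell_i=(4^i\rho)^{(s-1)/s}\le(4^i\rho)^{1/2}$ for $i\le i^*$, we have

$$4^i\ell_i\le\frac{t_0}{32},\qquad\sum_{i\le i^*}4^i\ell_i\le\frac{t_0}{16}.$$

Consequently, $t_0/2\le4^it_i\le t_0$ and $\ell_i\le t_i/16$ for $i\le i^*$. The final $4^{mi^*}\ge c\rho^{-m}$ linear cubes have half-side at least $512\rho$, which proves (iii).

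At each point, the final function and its derivatives are those of the last refinement affecting that point. This gives (i). It also gives (ii), because $t_i\ell_i^{-a}\le4^{-i}\ell_i^{-s}=\rho^{1-s}$ for $a\le s$. ∎

The next lemma provides one stage of the sharp construction. Its function $\Psi$ is deterministic, which will let us reveal $\theta_1$ to the method.

**Lemma 4.4** Let $m,s\ge2$. There are $c,C>0$ with the following property. For every small $\rho>0$ and every $K\ge1$, there exist $N\ge c\rho^{-m}$ disjoint closed balls $D_i\subset\mathbb B(0,1)$ with centers $z_i$, a function $\Psi\in C^\infty$, and a random pair $(I,h)$, taking finitely many values with $h\in C^\infty$, such that:

(i) $\Psi$ vanishes outside $\mathbb B(0,1)$ and near every $z_i$, and $h$ vanishes outside $\mathbb B(0,2)$. Moreover, $|h|+|\Psi|\le C$ and $\|h\|_{C^s}+\|\Psi\|_{C^s}\le C\rho^{1-s}$.

(ii) On $1\le\|u\|\le3/2$, the radial derivative of $h$ is at least $c$.

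(iii) $E_{h,\Psi}(u,\mu)\ge c$ if $\|u\|\le1$, $u\notin D_I$ and $\mu\in[1/3,1]$.

(iv) For $\|u\|\le1$, $E_{h,\Psi}(u,\mu)=0$ only if $u=z_I$. Near $z_I$, $h$ equals a constant plus $\eta\|u-z_I\|^{2s}$ with $\eta>0$.

(v) A deterministic procedure that chooses $K$ points successively, and is told the germ of $h$ at those outside $D_I$, chooses a point of $D_I$ with probability at most $3K/N$.

**Proof** *Construction.* Take a smooth radial function with positive radial derivative for $0<\|u\|<2$, equal to a constant $H$ for $\|u\|\ge2$ and to a constant plus $\|u\|^{2s}$ near $0$. Require value $0$ and radial derivative $1$ at $\|u\|=1/2$.

Using a cutoff in a sufficiently small ball, replace this function near $e_1/2$ by its linearization. The change is small in $C^1$ and creates no critical point. Call the result $g_0$. Choose a cube $Q\subset\mathbb B(0,1)\setminus\{0\}$, centered at $e_1/2$, with half-side $t_0$ so small that $g_0=u_1-1/2$ on $Q$ and $g_0>3t_0$ for $\|u\|\ge1$.

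Modify $g_0$ in $Q$ by Lemma 4.3, obtaining $g$ and the balls $D_i$. The only critical point of $g$ in $\mathbb B(0,2)$ is $0$, and $g(0)<0$. Put $\alpha(t):=t\,\zeta(t/t_0-2)$. This function is nondecreasing, and $\alpha(g)=\alpha(g_0)$.

On $D_i$, write $y=g(u)=\langle e,u-z_i\rangle$. Define

$$\chi_i(u):=\chi\Big(\frac{u-z_i}{\rho}\Big),\qquad \pi_i(u):=\frac{\rho}{2\|\zeta'\|_\infty}\,\zeta\Big(1-\frac{\|u-z_i-3\rho e\|^2}{36\rho^2}\Big).$$

The function $\pi_i$ is supported in $\overline{\mathbb B}(z_i,9\rho)$. For an absolute constant $c_1>0$,

$$\|\nabla\pi_i\|\le\frac16,\qquad \partial_y\pi_i\ge0\ \text{ if }y\le3\rho,\qquad \partial_y\pi_i\ge c_1\ \text{ on }\overline{\mathbb B}(z_i,2\rho). \tag{7}$$

Set

$$\Psi:=(g-\alpha(g))\Big(1-\sum_i\chi_i\Big),\qquad h^0:=\alpha(g)-H+\sum_i\pi_i .$$

On $D_i$ we have $\Psi=y(1-\chi_i)$. Since $y\,\partial_y\chi_i\le0$,

$$\partial_y\Psi\ge0\ \text{ on }D_i,\qquad \partial_y\Psi=1\ \text{ on }D_i\setminus\mathbb B(z_i,2\rho). \tag{8}$$

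Next, put

$$\Omega:=\{g<0\}\setminus\bigcup_i\overline{\mathbb B}(z_i,9\rho),\qquad U_i:=\Omega\cup\big(\{g<0\}\cap\operatorname{int}D_i\big)\cup\mathbb B(z_i,\rho).$$

Every component of $\{g<0\}\subset\mathbb B(0,1)$ contains a local minimizer of $g$, so this set is connected. It meets $D_i$ in a half-ball. A path entering $\overline{\mathbb B}(z_i,9\rho)$ can be rerouted through the surrounding half-shell, which is connected because $m\ge2$. Hence $\Omega$ and all $U_i$ are connected, and $0\in\Omega$.

Apply Lemma 2.1 and define

$$h:=h^0-\pi_I+\eta\,(g\circ\Phi-H).$$

As $\Phi$ takes finitely many values, we can choose $\eta>0$ to make the last term as small in $C^s$ as we wish.

*Properties (i), (ii) and (v).* Property (i) follows from Lemma 4.3, the identity $\alpha(g)=\alpha(g_0)$, and the scaling of $y\chi_i$ and $\pi_i$. For $\|u\|\ge1$ we have $h=(1+\eta)(g_0-H)$, which gives (ii). Outside $D_I$, the germ of $h$ is determined by that of $\Phi$, which gives (v).

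*Property (iii).* Let $\mu\ge1/3$ and $\|u\|\le1$. Outside the balls $D_i$,

$$\nabla h^0+\mu\nabla\Psi=\big(\mu+(1-\mu)\alpha'(g)\big)\nabla g,\qquad \Psi_-=g_- .$$

Thus $E_{h^0,\Psi}\ge(\|\nabla g\|+g_-)/3$. This has a positive lower bound independent of $\rho$, by Lemma 4.3 on $Q$ and by compactness elsewhere. On $D_i$, (7) and (8) give $\partial_y(h^0+\mu\Psi)\ge\min\{c_1,1/6\}$. Taking $\eta$ small proves (iii).

*Property (iv).* Suppose that $\|u\|\le1$ and $E_{h,\Psi}(u,\mu)=0$. On the open set $U_I$, we have $\Psi\le0$, and $h-\eta\,g\circ\Phi$ is constant. If $u\in U_I$, then either $\mu=0$, or $\Psi(u)=0$ and $u$ is a local maximizer of $\Psi$. In both cases $\mu\nabla\Psi(u)=0$. Hence $\nabla g(\Phi(u))=0$. Since $\Phi(U_I)=U_I$, this means $\Phi(u)=0$, that is, $u=z_I$.

If $u\notin U_I$, then $u\ne0$ and $\Phi$ is the identity near $u$. Outside the balls $D_i$,

$$\nabla h+\mu\nabla\Psi=\big(\eta+\mu+(1-\mu)\alpha'(g)\big)\nabla g\ne0 .$$

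In $D_i$ with $y\le3\rho$, (7) and (8) give $\partial_y(h+\mu\Psi)\ge\eta$. In $D_i$ with $y>3\rho$, the inequality $\Psi>0$ forces $\mu=1$, and then $\partial_y(h+\Psi)\ge5/6$. Each case is a contradiction. The local formula for $h$ follows from $\Phi(u)=u-z_I$ near $z_I$. ∎

**Theorem 4.2** Let $m,s\ge2$, and suppose that $\liminf_k k^{(s-1)/m}\varepsilon_k=0$. There is $\psi\in C^s$, depending only on $m$, $s$ and $\{\varepsilon_k\}$, with the following property. For every method there is $f\in C^s$, with bounded derivatives of orders $2,\dots,s$, such that (4) is regular and the method succeeds at rate $\{\varepsilon_k\}$ with probability zero.

**Proof** We construct deterministic $\psi_j\in C^\infty$ and finite sets $S_j$, together with random $f_j\in C^\infty$ and $a_j\in S_j$, such that:

(Q1) $\psi_j$ vanishes near $S_j$, and near $a_j$ the function $f_j$ equals a constant plus $c_j\|u-a_j\|^{2s}$ with $c_j>0$;

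(Q2) $E_{f_j,\psi_j}(u,\mu)=0$ only if $u=a_j$.

Start with $\psi_1=0$, $S_1=\{0\}$ and a radial $f_1$ with positive radial derivative away from $0$, equal to $\|u\|^{2s}$ near $0$ and to $3\|u\|^2$ for $\|u\|\ge1$. Let $Z_0$ be the closed unit ball and $\delta_1:=1/2$. Stage $j$ changes each function by at most $\delta_j$ in $C^s$. All changes have compact support, so the reduced residuals tend to infinity with $\|u\|$.

*Step 1: flattening.* Choose $w\le2^{-j}$ so small that the balls $\mathbb B(a,3w)$, $a\in S_j$, are disjoint and $\psi_j$ vanishes on them. Require also that $\mathbb B(a_j,3w)\subset Z_{j-1}$ and that the formula in (Q1) holds on this ball.

There, multiply the term $c_j\|u-a_j\|^{2s}$ by $\zeta(\|u-a_j\|/w-1)$, and call the resulting function $\bar f_j$. The change is $O(w^s)$ in $C^s$, hence at most $\delta_j/2$ for small $w$. The function $\bar f_j$ is constant on $\mathbb B(a_j,w)$ and has positive radial derivative for $w<\|u-a_j\|<3w$. By (Q2), there is $\gamma>0$ such that

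$$E_{\bar f_j,\psi_j}(u,\mu)\ge\gamma\qquad\text{for }\|u-a_j\|\ge3w/2. \tag{9}$$

*Step 2: insertion.* For large $k$, apply Lemma 4.4 with $K=k+1$ and $\rho=c'k^{-1/m}$. Choose $c'>0$, independent of $k$, so that $N\ge3\cdot2^jK$. If $j$ is even, replace $(h,\Psi)$ by $(h+\Psi,-\Psi)$. Since

$$E_{h+\Psi,-\Psi}(u,\mu)=E_{h,\Psi}(u,1-\mu),$$

the conclusions of Lemma 4.4 hold in both cases, with $M_j$ in (iii) and a possibly larger $C$. Set

$$f_{j+1}(u):=\bar f_j(u)+\tau h\Big(\frac{u-a_j}w\Big),\qquad \psi_{j+1}(u):=\psi_j(u)+\tau\sum_{a\in S_j}\Psi\Big(\frac{u-a}w\Big),$$

where $\tau=c''\rho^{s-1}$. By Lemma 4.4(i), we can choose $c''>0$, independent of $k$, so that both added terms have $C^s$ norm at most $\delta_j/2$. Put

$$S_{j+1}:=\{a+wz_i\mid a\in S_j,\ i\le N\},\qquad a_{j+1}:=a_j+wz_I,\qquad Z_j:=a_j+wD_I .$$

Then (Q1) holds at stage $j+1$. The function $\psi_{j+1}$ is deterministic because $\Psi$ is inserted at every point of $S_j$.

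*Step 3: the residual.* Write $E_{j+1}:=E_{f_{j+1},\psi_{j+1}}$. As $k\to\infty$, the added terms tend to zero uniformly and stay bounded in $C^2$. They therefore tend to zero in $C^1$. For large $k$ we obtain three estimates.

- If $\|u-a_j\|\ge3w/2$, then $E_{j+1}\ge\gamma/2$ by (9).
- If $w\le\|u-a_j\|\le3w/2$, then $\nabla\psi_{j+1}(u)=0$, and the radial derivative of $f_{j+1}$ is at least $c\tau$ by Lemma 4.4(ii). Hence $E_{j+1}\ge c\tau$.
- If $\|u-a_j\|\le w$, then $E_{j+1}(u,\mu)\ge\tau E_{h,\Psi}((u-a_j)/w,\mu)$, since $w\le1$.

With Lemma 4.4(iv), these prove (Q2). With Lemma 4.4(iii), they give $E_{j+1}(u,\mu)\ge c\tau$ for $u\notin Z_j$ and $\mu\in M_j$, once $k$ is large. As $\tau$ is a constant multiple of $k^{-(s-1)/m}$, we can choose such a $k=k_j\ge j$ with

$$2j\varepsilon_{k_j}\le c\tau\le1 .$$

Let $\gamma_j>0$ be the infimum of $E_{j+1}$ over $u\notin Z_j$, $\mu\in[0,1]$ and all outcomes. Set $\delta_{j+1}:=\min\{\delta_j/2,\gamma_j/8\}$.

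*Step 4: the limit.* The changes are summable in $C^s$. Thus $f_j\to f$ and $\psi_j\to\psi$, where $\|f-f_1\|_{C^s}\le1$ and $\|\psi\|_{C^s}\le1$. In particular, (4) is well defined and $\theta_2$ is coercive.

All stages after $j$ together change the reduced residual by at most $4\delta_{j+1}\le\gamma_j/2$. Hence

$$E_{f,\psi}(u,\mu)\ge\tfrac12E_{j+1}(u,\mu)>0\qquad\text{for }u\notin Z_j. \tag{10}$$

This gives (b) of Lemma 4.2. Outside $Z_j$ we have $f=f_{j+1}$. After conditioning on the seed and the earlier stages, Lemma 4.4(v), applied to the $k_j$ queries and the report $q_{k_j}$, gives (a).

The nested balls $Z_j$ shrink to a point $u^*$. By (10), no other point is stationary. Since $a_j\to u^*$, (Q1) and convergence in $C^1$ give $\nabla f(u^*)=\nabla\psi(u^*)=0$ and $\psi(u^*)=0$. Every $\mu\in[0,1]$ is therefore a multiplier at $u^*$. Thus (4) is regular, and Lemma 4.2 completes the proof. ∎

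Combining Theorems 3.1 and 4.2 gives the main result.

**Theorem 4.3** Let $m,s\ge2$ and $\varepsilon_k>0$. The following statements are equivalent.

(i) $\liminf_k k^{(s-1)/m}\varepsilon_k>0$.

(ii) Some deterministic method succeeds at rate $\{\varepsilon_k\}$ on every instance of (1) with $\theta_2\in C^s(\mathbb R^m)$ that has a stationary point.

(iii) Some randomized method succeeds at rate $\{\varepsilon_k\}$ with positive probability on every regular instance (4) with $\theta_2\in C^s(\mathbb R^m)$.

For $s=2$, the equivalence also holds with "$\theta_2\in C^s$" replaced by "$\nabla\theta_2$ is Lipschitz". For Lipschitz gradients, the rate $O(k^{-1/2})$ can thus be guaranteed together with convergent multipliers if and only if $m\le2$.

**Proof** Theorem 3.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is immediate. Theorem 4.2 gives (iii) ⇒ (i). For $s=2$, Theorem 3.1 needs only a Lipschitz gradient, and the instances of Theorem 4.2 have one. The case $m=1$ of the last assertion follows from Theorem 3.1. ∎

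**Remark 4.1** The regular instances are easy if the multipliers need only be bounded. Let $L$ be a Lipschitz constant of $\nabla\theta_2$. Starting from a feasible point, repeatedly minimize $\theta_1(p)+\langle\nabla\theta_2(q_k),q\rangle+L\|q-q_k\|^2$ subject to the linear constraints, and report a multiplier of this subproblem. The descent lemma gives $\sum_k\|q_{k+1}-q_k\|^2<\infty$, and $\mathcal R(\Lambda_{k+1})\le3L\|q_{k+1}-q_k\|$. Hence the best residual is $O(k^{-1/2})$. The primal iterates are bounded by coercivity, and so are the multipliers $\lambda_k\in-\partial\theta_1(p_k)$. The primal iterates converge because the stationary primal point is unique.

**Remark 4.2** Theorems 4.1 and 4.2 persist if $\mathcal P$ is a sufficiently large closed ball centered at the origin. The objective on the feasible subspace has positive radial derivative far from the origin, so no stationary point is added. Along any sequence with bounded multipliers and vanishing residuals, the primal points then converge to the interior solution. The residuals with and without the ball therefore eventually coincide.

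## 5 Conclusion

For problem (1), with known convex data and a derivative oracle for $\theta_2$, no method that guarantees convergent multipliers improves on the rate of grid search when $m\ge2$. This remains true under Slater's condition, coercivity and uniqueness of the stationary primal point. In particular, for Lipschitz gradients, general linear constraints and $m\ge3$, no modification of the PPLF updates within this oracle model can provide both convergent multipliers and the rate $O(k^{-1/2})$.

For the explicit convex term of Theorem 4.1, our bounds leave the optimal rate between $k^{-1/(m-1)}$ and $k^{-1/m}$. Determining the exact rate for fixed semialgebraic $\theta_1$ and $\mathcal P$ remains open.
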